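\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bLam}{\overline{\Lambda}}
\newcommand{\pair}[2]{\langle\langle #1,#2\rangle\rangle}
\DeclareMathOperator{\Car}{Car}

\begin{document}

\title[Static Teams with Common Information]{A Short Existence Proof for
Static Teams with Common Information and Absolutely Continuous Channels}
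\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Saldi's existence theorem for static teams with
common information on locally compact Polish spaces, including its
inf-compactness assertion. The agents' actions are replaced by their
policies one agent at a time, and a single triangle inequality shows that
each replacement preserves continuity. The coordinator is then treated as
one more agent, so no measurable selection theorem is needed. For existence
we assume that the private observations are conditionally independent and
have densities, and that the cost is nonnegative, lower semi-continuous, and
inf-compact in the actions. The channels need not be continuous. Positive
densities are assumed only for inf-compactness of the coordinator's cost,
and only for agents with non-compact action spaces.
\end{abstract}

\maketitle

\section{Introduction}

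A team, in the sense of Marschak \cite{Mar55} and Radner \cite{Rad62},
consists of agents who minimize one cost while acting on different
information. When part of that information is known to everyone, the common
information approach of Nayyar, Mahajan, and Teneketzis \cite{NaMaTe13}
assigns it to a fictitious coordinator. The coordinator sends each agent a
\emph{prescription}, which is a rule for turning a private observation into
an action.

Saldi \cite{Sal24} carried out this reduction for static teams on locally
compact Polish spaces, using the $w^*$-topology of \cite{Sal20} on
prescriptions. His main result, \cite[Theorem~5]{Sal24}, assumes channels
that have densities and are continuous in total variation, a lower
semi-continuous cost, and either compact action spaces or uniform coercivity
and positivity conditions. It states that the coordinator's cost is
inf-compact and that an optimal team policy exists. Its proof has four main
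parts. Lower semi-continuity is obtained from the Stone--Weierstrass theorem
and a convergence estimate that is uniform in the state. Joint measurability
is proved by a separate approximation. A tightness criterion from
\cite{GuYuBaLa15} prevents mass from escaping. Finally, a measurable
selection theorem gives the policy.

Without shared observations, existence results are available in
\cite{GuYuBaLa15,YuSa17,Sal20,Yuk20}. There is a parallel literature on
Bayesian games with absolutely continuous information, built on the work of
Milgrom and Weber \cite{MiWe85} and on Balder's theorem on weak convergence
of product kernels \cite{Bal88}; see \cite{EiHa22,GrMePo26} for recent
developments. These results do not apply directly here. If two agents share
an atomless variable, the joint law of their information is singular with
respect to the product of its marginals. One can apply them for each value
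of the shared variable, as outlined in \cite[Remark~3]{Sal24}, but then the
measurability and selection steps remain to be done.

The purpose of this paper is to prove all of \cite[Theorem~5]{Sal24} without
any of these existence, product, or selection theorems. We compactify the
action spaces, give the added points infinite cost, and approximate the cost
from below by bounded functions continuous in the actions. We then integrate
out \emph{one agent at a time}, keeping the actions or prescriptions of all
other agents as a single compact parameter. Each step preserves continuity
by one triangle inequality (Lemma~\ref{lem:step}). Thus the coordinator's
cost is an increasing limit of bounded Carath\'eodory functions on a compact
space of prescriptions (Lemma~\ref{lem:M}). This one fact replaces the first
three parts of the earlier proof. It also lets us optimize over the
coordinator's randomized policies with the compactness lemma already used
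for the agents. Fixing the coordinator's random seed then replaces
measurable selection.

The ingredients are classical, and the contribution lies in how they are
combined. Lemma~\ref{lem:R}(a) is the compactness of relaxed controls or
distributional strategies \cite{War72,MiWe85,Bal88}, and
Lemma~\ref{lem:R}(b) is a variant of \cite[Lemma~3]{Sal24}; we prove both.
The inequality in Lemma~\ref{lem:step} is the usual one for pairing norm
convergence with $w^*$-convergence. It is familiar in relaxed control
\cite{War72} and occurs within the longer arguments of \cite{Sal20,Sal24}.
Passing backward through the agents recalls Witsenhausen's standard form
\cite{Wit73}. Compactification and Lipschitz approximation are standard for
Young measures; see, for example, \cite{Bal84}. That randomization does not
help a team is also well known \cite{Bla64,YuSa17}.

\subsection{Notation and Conventions}

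Metrizable spaces carry their Borel $\sigma$-algebras, and $\cP(\sE)$ is the
set of probability measures on $\sE$ with the topology of weak convergence.
For a measure $\mu$ and a stochastic kernel $\lambda$, we write
$\mu\otimes\lambda$ for $\mu(dy)\lambda(du|y)$. A function $f$ is
\emph{inf-compact} if $\{f\le r\}$ is compact for every $r\in\R$. Results of
\cite{Sal24} are numbered as in its arXiv version.

For a measurable space $\Omega$ and a compact metrizable space $\Theta$, let
$\Car_b(\Omega;\Theta)$ be the set of bounded real functions
$h(\omega;\theta)$ that are measurable in $\omega$ and continuous in
$\theta$. Such Carath\'eodory functions are jointly measurable
\cite[Lemma~4.51]{AlBo06}. Apart from this and basic integration theory, we
use three textbook facts about Polish spaces $\sE$ and $\sE'$.
\begin{itemize}
\item[(F1)] The space $\cP(\sE)$ is metrizable, each of its elements is
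tight, and its closed tight subsets are compact (Prokhorov). A map
$\sE'\to\cP(\sE)$ is measurable if and only if it is a stochastic kernel.
See \cite[Chapter~15]{AlBo06} and \cite[Section~7.4]{BeSh78}.
\item[(F2)] Every element of $\cP(\sE'\times\sE)$ with first marginal $\mu$
equals $\mu\otimes\lambda$ for a stochastic kernel $\lambda$, which is
unique $\mu$-a.e.\ \cite[Chapter~6]{Kal02}.
\item[(F3)] For every stochastic kernel $\sigma$ from $\sE'$ to $\sE$ there
is a measurable $\phi:\sE'\times[0,1]\to\sE$ such that, for each $z$,
$\phi(z,\cdot)$ has law $\sigma(\cdot|z)$ under Lebesgue measure
\cite[Lemma~3.22]{Kal02}.
\end{itemize}

\section{Model for Static Teams with Common Information}

We use the model of \cite{Sal24}. The spaces $\sX$, $\sX_0$, $\sY_i$, and
$\sU_i$ ($i=1,\ldots,N$) are nonempty, locally compact, and Polish. Put
$\sY=\prod_i\sY_i$ and $\sU=\prod_i\sU_i$. The state $x\in\sX$ and the
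common information $x_0\in\sX_0$ have joint law $\mu_0(dx_0)\rP(dx|x_0)$,
where an arbitrary version of the conditional law is fixed. Given $(x,x_0)$,
the private observations $y_i\in\sY_i$ are independent with laws
$W_i(\cdot|x)$, where the channels $W_i$ are stochastic kernels. The cost is
a function $c:\sX\times\sX_0\times\sY\times\sU\to[0,\infty)$.

\begin{assumption}\label{as1}
The cost $c$ is lower semi-continuous. For each $i$ there is
$\mu_i\in\cP(\sY_i)$ such that $W_i(dy_i|x)=q_i(y_i,x)\,\mu_i(dy_i)$ for all
$x$.
\end{assumption}

\begin{assumption}\label{as2}
For each $(x,x_0,\by)$, the function $c(x,x_0,\by,\cdot)$ is inf-compact on
$\sU$.
\end{assumption}

Assumption~\ref{as1} is part of the standing hypotheses of \cite{Sal24}.
Assumption~\ref{as2} holds in both cases of \cite[Theorem~5]{Sal24}, as we
check in Corollary~\ref{cor}.

A team policy is a tuple $\gamma=(\gamma_1,\ldots,\gamma_N)$, where
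$\gamma_i$ is a stochastic kernel from $\sX_0\times\sY_i$ to $\sU_i$. Its
cost is
\[
J(\gamma)=\int c(x,x_0,\by,\bu)\,
\Bigl[\prod_{i=1}^N\gamma_i(du_i|x_0,y_i)\,W_i(dy_i|x)\Bigr]\,
\rP(dx|x_0)\,\mu_0(dx_0).
\]
Changing $\gamma_i$ on a $\mu_0\otimes\mu_i$-null set does not change $J$.

\begin{definition}
Problem $\mathbf{(S)}$ is to minimize $J$ over all team policies. A
minimizer is called an optimal team decision rule.
\end{definition}

\section{Kernels with Values in a Compact Space}

In this section $\sE$ is Polish, $\mu\in\cP(\sE)$, and $\sK$ is a nonempty
compact metrizable space. We regard the elements of $L_1(\mu,C(\sK))$ as
functions $f(y,u)$, measurable in $y$ and continuous in $u$, with
\[
\|f\|_1=\int_{\sE}\max_{u\in\sK}|f(y,u)|\,\mu(dy)<\infty .
\]
Let $\cR(\mu,\sK)$ be the set of stochastic kernels from $\sE$ to $\sK$,
identified when they agree $\mu$-a.e. Its \emph{$w^*$-topology} is the
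coarsest one that makes
\[
\lambda\mapsto\pair{\lambda}{f}=\int f\,d(\mu\otimes\lambda)
\]
continuous for every $f\in L_1(\mu,C(\sK))$. Note that
$|\pair{\lambda}{f}|\le\|f\|_1$.

\begin{lemma}\label{lem:R}
\textup{(a)} The space $\cR(\mu,\sK)$ is compact and metrizable.

\textup{(b)} If $\gamma$ is a stochastic kernel from $\sX_0\times\sE$ to
$\sK$, then $x_0\mapsto\gamma^{x_0}:=\gamma(\cdot|x_0,\cdot)$ is a
measurable map into $\cR(\mu,\sK)$. Every measurable map
$\ell:\sX_0\to\cR(\mu,\sK)$ agrees $\mu_0$-a.e.\ with one of this form.
\end{lemma}

\begin{proof}
(a) Since $C(\sK)$ is separable, the simple functions
$\sum_j 1_{A_j}(y)g_j(u)$ with $g_j\in C(\sK)$ are dense in
$L_1(\mu,C(\sK))$. Each $1_{A_j}$ is an $L_1(\mu)$-limit of bounded
continuous functions. Hence the bounded continuous $f$ are dense, and by
$|\pair{\lambda}{f}|\le\|f\|_1$ they already generate the $w^*$-topology.
Together with (F2), this shows that $\lambda\mapsto\mu\otimes\lambda$ is a
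homeomorphism onto the set of measures in $\cP(\sE\times\sK)$ with first
marginal $\mu$. That set is closed, and it is tight because $\mu$ is tight
and $\sK$ is compact. Now apply (F1).

(b) The map $x_0\mapsto\mu\otimes\gamma^{x_0}$ is a stochastic kernel, so
the first claim follows from (F1) and the homeomorphism. Conversely, given
$\ell$, the map $x_0\mapsto\mu\otimes\ell(x_0)$ is a stochastic kernel. The
measure $\mu_0(dx_0)\,(\mu\otimes\ell(x_0))(dy,du)$ has marginal
$\mu_0\otimes\mu$ on $\sX_0\times\sE$, so by (F2) it equals
$(\mu_0\otimes\mu)\otimes\gamma$ for some $\gamma$. Uniqueness of its
disintegration over $\sX_0$ gives
$\mu\otimes\gamma^{x_0}=\mu\otimes\ell(x_0)$ for $\mu_0$-a.e.\ $x_0$.
\end{proof}

The next lemma exchanges one action $u$ for a prescription $\lambda$. The
parameter $\theta$ will hold the choices of all other agents.

\begin{lemma}\label{lem:step}
Let $\Omega$ be a measurable space, let $\Theta$ be compact and metrizable,
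and let $W$ be a stochastic kernel from $\Omega$ to $\sE$ with
$W(\cdot|\omega)\ll\mu$ for all $\omega$. If
$h\in\Car_b(\Omega\times\sE;\Theta\times\sK)$, then
\[
\hat h(\omega;\theta,\lambda)
=\int_{\sE}\int_{\sK}h(\omega,y;\theta,u)\,\lambda(du|y)\,W(dy|\omega)
\]
belongs to $\Car_b(\Omega;\Theta\times\cR(\mu,\sK))$.
\end{lemma}

\begin{proof}
Integration against stochastic kernels preserves boundedness and
measurability in $\omega$. To prove continuity, fix $\omega$, let $q$ be a
density of $W(\cdot|\omega)$, and put
$f_\theta(y,u)=q(y)\,h(\omega,y;\theta,u)$. Then
$\hat h(\omega;\theta,\lambda)=\pair{\lambda}{f_\theta}$. Let
$(\theta_k,\lambda_k)\to(\theta,\lambda)$. For each $y$, uniform continuity
on $\Theta\times\sK$ gives $\max_u|f_{\theta_k}(y,u)-f_\theta(y,u)|\to0$.
This maximum is at most $2q(y)\sup|h|$, so
$\|f_{\theta_k}-f_\theta\|_1\to0$ by dominated convergence. Therefore
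\[
\bigl|\pair{\lambda_k}{f_{\theta_k}}-\pair{\lambda}{f_\theta}\bigr|
\le\|f_{\theta_k}-f_\theta\|_1
+\bigl|\pair{\lambda_k}{f_\theta}-\pair{\lambda}{f_\theta}\bigr|
\longrightarrow0. \qedhere
\]
\end{proof}

\section{Centralized Reduction and Existence of Optimal Policies}

Let $\sK_i=\sU_i$ if $\sU_i$ is compact. Otherwise let
$\sK_i=\sU_i\cup\{\infty_i\}$ be its one-point compactification, which is
metrizable. Let $\Lambda_i$ consist of those
$\lambda_i\in\cR(\mu_i,\sK_i)$ with $\lambda_i(\sU_i|y_i)=1$ for
$\mu_i$-a.e.\ $y_i$, and set
\[
\sK=\prod_{i=1}^N\sK_i,\qquad
\bLam=\prod_{i=1}^N\cR(\mu_i,\sK_i),\qquad
\Lambda=\prod_{i=1}^N\Lambda_i .
\]
By Lemma~\ref{lem:R}, $\bLam$ is compact and metrizable. Its subset
$\Lambda$ is the coordinator's action space in \cite{Sal24}, where the
topology of $\Lambda_i$ is defined by test functions in
$L_1(\mu_i,C_0(\sU_i))$, that is, those vanishing at infinity. This is the
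topology that $\Lambda_i$ inherits here. Indeed, subtracting
$f(y_i,\infty_i)$ from a test function $f(y_i,u_i)$ changes
$\pair{\lambda_i}{f}$ by a constant independent of $\lambda_i$.

Extend $c$ to a function $\bar c$ by setting $\bar c=+\infty$ when
$\bu\in\sK\setminus\sU$. For $x_0\in\sX_0$ and $\lambda\in\bLam$, define
\begin{equation}\label{eq:M}
M(x_0,\lambda)=\int_{\sX}\int_{\sY\times\sK}\bar c(x,x_0,\by,\bu)\,
\Bigl[\prod_{i=1}^N\lambda_i(du_i|y_i)\,W_i(dy_i|x)\Bigr]\,\rP(dx|x_0).
\end{equation}
On $\sX_0\times\Lambda$ this is the coordinator's conditional cost $M$ of
\cite{Sal24}.

\begin{lemma}\label{lem:M}
Under Assumptions~\ref{as1} and~\ref{as2}, there are
$M_n\in\Car_b(\sX_0;\bLam)$ with $0\le M_n\uparrow M$ everywhere. In
particular, $M$ is jointly measurable, and $M(x_0,\cdot)$ is lower
semi-continuous on $\bLam$ for every $x_0$.
\end{lemma}

\begin{proof}
Write $z=(x,x_0,\by)$ and let $d$ be a compatible metric on $\sK$. For
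$\bu\in\sK$, put
\[
c_n(z;\bu)=\min\Bigl\{n,\ \inf_{\bv\in\sU}
\bigl[c(z,\bv)+n\,d(\bu,\bv)\bigr]\Bigr\}.
\]
This function is bounded and $n$-Lipschitz in $\bu$. It is measurable in
$z$, because $\sU$ is a countable union of compact sets and the infimum over
each of them is lower semi-continuous in $z$. Clearly
$0\le c_n\le c_{n+1}\le\bar c$. If $0\le r<\bar c(z,\bu)$, then the compact
set $\{\bv\in\sU:c(z,\bv)\le r\}$ misses $\bu$, so $d(\bu,\cdot)\ge\delta$
on it for some $\delta>0$. Thus $c_n(z;\bu)\ge\min\{n,r,n\delta\}$, which
equals $r$ for large $n$. Hence $c_n\uparrow\bar c$.

Starting from $c_n$, apply Lemma~\ref{lem:step} to the pair $(y_i,u_i)$ for
$i=N,N-1,\ldots,1$ in turn, with $W=W_i$, $\mu=\mu_i$, and
\[
\Omega=\sX\times\sX_0\times\prod_{j<i}\sY_j,\qquad
\Theta=\prod_{j<i}\sK_j\times\prod_{j>i}\cR(\mu_j,\sK_j).
\]
The result lies in $\Car_b(\sX\times\sX_0;\bLam)$. By Fubini's theorem it is
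the inner integral in \eqref{eq:M} with $c_n$ in place of $\bar c$. Let
$M_n$ be its integral against $\rP(dx|x_0)$. Then
$M_n\in\Car_b(\sX_0;\bLam)$ by bounded convergence, and $M_n\uparrow M$ by
monotone convergence.
\end{proof}

For a measurable map $\ell:\sX_0\to\bLam$ we may now define
\[
I(\ell)=\int_{\sX_0}M(x_0,\ell(x_0))\,\mu_0(dx_0).
\]
The centralized problem $\mathbf{(SC)}$ is to minimize $I$ over the set
$\cA$ of measurable maps $\sX_0\to\Lambda$. A team policy $\gamma$ defines
$\ell_\gamma(x_0)=(\gamma_1^{x_0},\ldots,\gamma_N^{x_0})$. By
Lemma~\ref{lem:R}(b) and the definition of $J$,
\begin{equation}\label{eq:JI}
\ell_\gamma\in\cA\qquad\text{and}\qquad I(\ell_\gamma)=J(\gamma).
\end{equation}

\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold.
\begin{itemize}
\item[(a)] Problems $\mathbf{(S)}$ and $\mathbf{(SC)}$ have the same value
in $[0,\infty]$, and both have minimizers.
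\item[(b)] Suppose also that, for each $i$, either $\sU_i$ is compact or
$q_i>0$ everywhere. Then $\{\lambda\in\Lambda:M(x_0,\lambda)\le r\}$ is
$w^*$-compact for every $x_0\in\sX_0$ and $r\in\R$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Regard the coordinator as an agent with observation $x_0$ and compact
action space $\bLam$. Its randomized policies form the space
$\cR(\mu_0,\bLam)$, which is compact by Lemma~\ref{lem:R}(a). Their cost
\[
V(\sigma)=\int M\,d(\mu_0\otimes\sigma)=\sup_n\,\pair{\sigma}{M_n}
\]
is a supremum of continuous functions by Lemma~\ref{lem:M}. So $V$ attains
its minimum $v\in[0,\infty]$ at some $\sigma^*$. Taking
$\sigma(\cdot|x_0)=\delta_{\ell(x_0)}$ shows that $v\le I(\ell)$ for every
$\ell\in\cA$.

Represent $\sigma^*$ by a map $\phi$ as in (F3). Tonelli's theorem gives
\[
\int_0^1 I\bigl(\phi(\cdot,t)\bigr)\,dt=v,
\]
so $\ell^*=\phi(\cdot,t)$ satisfies $I(\ell^*)\le v$ for some $t$. By
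Lemma~\ref{lem:R}(b), the $i$th component of $\ell^*$ is given
$\mu_0$-a.e.\ by a stochastic kernel from $\sX_0\times\sY_i$ to $\sK_i$.
Move any mass that this kernel puts on $\infty_i$ to a fixed point of
$\sU_i$, and call the result $\gamma_i^*$. The move cannot increase the
cost, since $\bar c=+\infty$ on $\sK\setminus\sU$. Thus $\gamma^*$ is a team
policy with $J(\gamma^*)\le I(\ell^*)\le v$. By \eqref{eq:JI},
\[
v\le\inf_{\ell\in\cA}I(\ell)\le\inf_\gamma J(\gamma)
\le J(\gamma^*)=I(\ell_{\gamma^*})\le v .
\]
Hence $\gamma^*$ solves $\mathbf{(S)}$ and $\ell_{\gamma^*}$ solves
$\mathbf{(SC)}$.

(b) Let $\lambda\in\bLam\setminus\Lambda$. For some $i$ with $\sU_i$
non-compact, $\lambda_i(\{\infty_i\}|y_i)>0$ on a set of positive
$\mu_i$-measure. Since $q_i>0$,
\[
\int_{\sY_i}\lambda_i(\{\infty_i\}|y_i)\,W_i(dy_i|x)>0
\qquad\text{for every }x .
\]
So the inner integral in \eqref{eq:M} is infinite for every $(x,x_0)$, and
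$M(x_0,\lambda)=\infty$. The set in the statement therefore equals
$\{\lambda\in\bLam:M(x_0,\lambda)\le r\}$. By Lemma~\ref{lem:M}, this is a
closed subset of the compact space $\bLam$.
\end{proof}

We now recover \cite[Theorem~5]{Sal24}. Its further hypothesis, continuity
of the channels in total variation, is not needed.

\begin{corollary}\label{cor}
Let Assumption~\ref{as1} hold, together with one of the following.
\begin{itemize}
\item[(i)] Every $\sU_i$ is compact.
\item[(ii)] Both of these conditions are satisfied:
\begin{itemize}
\item[(a)] For each $x_0$, each $m>0$, and each compact $B\subset\sY$, there
is a compact $D\subset\sU$ such that $c\ge m$ on
$\sX\times\{x_0\}\times B\times(\sU\setminus D)$. (This is the condition
$\mathrm{IC}(\sY,\sU)$ of \cite{GuYuBaLa15,Sal24}.)
\item[(b)] For each compact $B\subset\sY$, we have
$\inf_{(\by,x)\in B\times\sX}\prod_i q_i(y_i,x)>0$.
\end{itemize}
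\end{itemize}
Then $M(x_0,\cdot)$ is inf-compact on $\Lambda$ for every $x_0$, and both
$\mathbf{(SC)}$ and $\mathbf{(S)}$ have minimizers.
\end{corollary}

\begin{proof}
Each set $\{\bu\in\sU:c(x,x_0,\by,\bu)\le r\}$ is closed. Under (i) it lies
in the compact space $\sU$. Under (ii) it lies in the compact set $D$ given
by $B=\{\by\}$ and $m=|r|+1$. So Assumption~\ref{as2} holds. Under (ii),
condition (b) with $B=\{\by\}$ also shows that every $q_i$ is positive. Both
parts of Theorem~\ref{thm} therefore apply.
\end{proof}

\begin{remark}
The policy in Theorem~\ref{thm}(a) can be taken deterministic. Represent
each $\gamma_i^*$ by a map $\psi_i(x_0,y_i,t_i)$ as in (F3). Then
$J(\gamma^*)$ is the average, over $t\in[0,1]^N$, of the costs of the
deterministic policies $(\psi_i(\cdot,\cdot,t_i))_{i=1}^N$. Hence one of
them is optimal.
\end{remark}

\begin{remark}
The hypotheses of Theorem~\ref{thm} are strictly weaker than those of
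Corollary~\ref{cor}. Let all spaces be $\R$, let $W_i(\cdot|x)$ be normal
with mean $x$ and variance one, and let $\mu_i=W_i(\cdot|0)$. Then
$q_i(y_i,x)=e^{xy_i-x^2/2}$. For
$c=\sum_i(u_i-x)^2+\sum_{i<j}|u_i-u_j|$, conditions (i), (ii)(a), and
(ii)(b) all fail, while both parts of the theorem apply.

On the other hand, the extra hypothesis in Theorem~\ref{thm}(b) cannot
simply be deleted. Take $N=1$, $\mu_1$ uniform on $\{0,1\}$,
$W_1(\cdot|x)=\delta_0$, $\sU_1=\R$, and $c=u_1^2$. The prescriptions
$u_1=ky_1$, $k\ge1$, all have zero cost, and no subsequence of them
converges in $\Lambda$.
\end{remark}

\section{Conclusion}

For a static team with conditionally independent, absolutely continuous
channels and a nonnegative lower semi-continuous cost that is inf-compact in
the actions, integrating out the agents one at a time expresses the
coordinator's cost as an increasing limit of bounded Carath\'eodory
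functions. Optimal policies then come from compactness of the coordinator's
randomized policies. If the agents with non-compact action spaces also have
positive densities, the same representation gives inf-compactness. Together
these statements contain the main theorem of \cite{Sal24}.

\end{document}
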